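# Exact Large Deviation Asymptotics for the Chi-square and Log-likelihood Ratio Statistics with Arbitrary Cell Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract**. We study the tails of Pearson's statistic when the number of cells grows, with no restriction on the largest cell probability. The upper tail is equivalent to that of a three-moment gamma law up to an explicit threshold, which we find with its sharp constant. Beyond the threshold a single overfull cell causes the deviation, and we give the exact asymptotics there too. This determines the zone of normal approximation. For the log-likelihood ratio statistic we prove a Cramér-type theorem that is uniform over all multinomial models.

**MSC (2020):** 60F10, 62E20, 62G10

**Key words and phrases**. Chi-square statistic, log-likelihood ratio statistic, multinomial distribution, large deviations, saddle point, one big jump.

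**1. Introduction**. Suppose that $n$ independent observations fall into $N$ cells with positive probabilities $p_1,\dots,p_N$, and let $\eta_m$ be the count of cell $m$. We seek asymptotic equivalents for the probabilities that the statistics

$$\chi_N^2=\sum_{m=1}^N\frac{(\eta_m-np_m)^2}{np_m},\qquad \Lambda_N=2\sum_{m=1}^N\eta_m\ln\frac{\eta_m}{np_m}$$

deviate by $x$ standard deviations, where $x$, $N$ and the $p_m$ depend on $n$.

Kallenberg (1985) considered $x=o(\sqrt N)$ in dense models; for $\chi_N^2$ he assumed $Np_{\min}\ge c$ and $N=o(\sqrt n)$. Sirajdinov et al (1989) and Ivchenko and Mirakhmedov (1995) obtained Cramér's theorem for $\Lambda_N$ when $n/N\to\lambda\in(0,\infty)$ and $Np_{\max}=O(1)$. Our starting point is Theorem 2.1 of Mirakhmedov (2016). It gives normal tails for $\chi_N^2$ when $p_{\max}\to0$ and

$$x=o\Big(\min\big((\sigma^3/\tilde\sigma^2\nabla)^{1/3},\,n^{1/6},\,p_{\max}^{-1/4}\big)\Big).\tag{1.1}$$

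Here $\sigma^2$ is the asymptotic variance, $\tilde\sigma^2=\sigma^2+N^2/n$ and $\nabla=\max(1,1/np_{\min})$. The sequels, Mirakhmedov (2020, 2022), treat more statistics but keep this zone; see Theorem 4.4 of the latter. Yu and Miao (2025) proved logarithmic asymptotics when $\ln n\ll x^2\ll N$ and $x^4\ll nNp_{\min}^2$. Logarithmic asymptotics for deviations of order $n$ go back to Quine and Robinson (1985).

Put $\Delta=\sigma/\nabla$. The zone (1.1) lies inside $x=o(\Delta^{1/3})$. We prove normal approximation in that larger zone assuming only $\Delta\to\infty$. If $\Delta\ge\ln^5N$, we find the upper tail up to a factor $1+o(1)$ for all $x=o(\Delta)$, whatever the cell probabilities. This includes the point where its form changes.

We truncate the statistic, show that its Laplace transform has no zeros in a disc, and remove the truncation by counting overfull cells. The cumulant reduction of Mirakhmedov (2016) is not used. Several ingredients are borrowed. Conditioning Poisson variables and using a saddle point are classical. Gupta and Price (2022) modified the quadratic summands of $\chi_N^2$ to control a Laplace transform. The three-moment fit is due to Pearson (1959). The shape of Theorem 2.2 follows the theory of independent semiexponential summands; see Nagaev (1969), Ercolani et al (2015) and Brosset et al (2020).

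Section 2 states the results, Section 3 proves them, and the Appendix records two classical tools. Limits are taken as $n\to\infty$, and $\sim$ means that the ratio tends to one. The letters $c,C$ denote positive constants that may change from line to line.

## 2. Results

Write $\mu_m=np_m$, $\mu=np_{\min}$, $\lambda_n=n/N$ and $S=\sum_m\mu_m^{-1}$. The standard normal distribution function is $\Phi$.

**2.1. Chi-square statistic**. Let $a_m=\mu_m^{-1}-\lambda_n^{-1}$ and $D=\sum\mu_ma_m^2=\sum a_m$. Define

$$\sigma^2=2N+D,\qquad \kappa=8N+\frac{4N}{\lambda_n}+22D+\sum_m\mu_ma_m^3,\qquad \beta=\frac{\kappa}{\sigma^3}.\tag{2.1}$$

Let $Z$ be the shifted and scaled gamma variable with mean 0, variance 1 and third moment $\beta$; it is normal if $\beta=0$. Put $Q(x)=P\{Z>x\}$. With $\nabla=\max(1,1/\mu)$, $\Delta=\sigma/\nabla$ and $\rho=\mu^{-1}\ln\Delta$, the error term and the threshold are

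$$r(x)=(1+\rho)\frac{1+x}{\sigma}+\Big(\frac1\mu+\rho^2\Big)\frac{x^4}{\sigma^2},\tag{2.2}$$

$$x_*=\Big(\frac38\,\sigma\mu L^2\Big)^{1/3},\qquad L=\ln\Big(e+\frac{\sigma^2}{\mu}\Big).\tag{2.3}$$

**Theorem 2.1.** Let $\Delta\to\infty$ and $0\le x=o(\sigma/(1+\rho))$. Then

$$P\{\chi_N^2<N-x\sigma\}=P\{Z<-x\}\,e^{O(r(x))}.\tag{2.4}$$

If in addition $\limsup x/x_*<1$, then

$$P\{\chi_N^2>N+x\sigma\}=Q(x)\,e^{O(r(x))}.\tag{2.5}$$

When cell $m$ holds $k$ observations, the deviation left for the other cells is

$$x_{mk}=x-\frac{(k-\mu_m)(k-\mu_m-Np_m)}{\sigma\mu_m(1-p_m)}.$$

**Theorem 2.2.** Let $N\to\infty$, $\Delta\ge\ln^5N$ and $\mu=o(N)$. Then $r(x_*)\to0$, so (2.5) is an equivalence whenever $\limsup x/x_*<1$. If $\liminf x/x_*\ge1$ and $x=O(\sigma\mu)$, then

$$P\{\chi_N^2>N+x\sigma\}\sim Q(x)+\sum_{m:\,p_m\le2p_{\min}}\ \sum_{k:\,x_{mk}\le x_*/2}\binom nkp_m^k(1-p_m)^{n-k}\,Q(x_{mk}),\tag{2.6}$$

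$$-\ln P\{\chi_N^2>N+x\sigma\}\sim\frac12\min_{0\le u\le1}\Big\{(1-u)^2x^2+\sqrt{ux\sigma\mu}\,\ln\frac{x\sigma}{\mu}\Big\}.\tag{2.7}$$

If moreover $\liminf x/x_*>1$, both $Q(x)$ and $1-\Phi(x)$ are of smaller order than this probability. Thus the constant $3/8$ in (2.3) is sharp.

**Corollary 2.1.** Let $\Delta\to\infty$. For $0\le x=o(\Delta^{1/3})$ and either sign,

$$P\{\pm(\chi_N^2-N)>x\sigma\}\sim1-\Phi(x).\tag{2.8}$$

If $|\beta|\ge c/\Delta$, then for either sign (2.8) holds uniformly on $[0,x_N]$ only if $x_N=o(\Delta^{1/3})$. In particular, the exact zone is $o(N^{1/6})$ whenever $np_{\min}\ge1$. For equiprobable cells it is $o(N^{1/6}\min(1,\lambda_n^{1/3}))$.

**Corollary 2.2.** Let $N\to\infty$ and $\Delta\ge\ln^5N$. The upper-tail relation (2.8) holds uniformly on $[0,x_N]$ if $\beta x_N^3\to0$ and $\limsup x_N/x_*<1$. It does so only if $\beta x_N^3\to0$ and $\limsup x_N/x_*\le1$.

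**Remarks 2.1.** If $\mu\ge cN$, then $x_*\ge c\sigma$ and $r(x)\to0$ for all $x=o(\sigma)$. Also $\sigma\mu\ge\Delta$ always. So when $\Delta\ge\ln^5N$, the two theorems give the upper tail throughout $x=o(\Delta)$. We do not describe the transition for smaller $\Delta$. For equiprobable cells, (2.6) reaches deviations $\chi_N^2-N$ of order $n$.

Corollary 2.1 removes from (1.1) the terms $n^{1/6}$ and $p_{\max}^{-1/4}$, the factor $\sigma^2/\tilde\sigma^2$, and the assumption $p_{\max}\to0$. For equiprobable cells with $\lambda_n\to0$ it replaces $N^{1/6}\lambda_n^{2/3}$ by $N^{1/6}\lambda_n^{1/3}$. The zone then grows as soon as $n\gg N^{1/2}$, rather than $n\gg N^{3/4}$.

**2.2. Likelihood ratio statistic**. Let $\xi_1,\dots,\xi_N$ be independent Poisson variables with means $\mu_m$. For a statistic $R=\sum h_m(\eta_m)$ put

$$\gamma=\frac1n\sum_m\operatorname{cov}(h_m(\xi_m),\xi_m),\qquad g_m=h_m(\xi_m)-Eh_m(\xi_m)-\gamma(\xi_m-\mu_m),$$

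$$A_R=\sum Eh_m(\xi_m),\qquad\sigma_R^2=\sum Eg_m^2,\qquad\kappa_R=\sum Eg_m^3,$$

$$M_m(z,w)=Ee^{zg_m+w(\xi_m-\mu_m)},\qquad K(z,w)=\sum\ln M_m(z,w).$$

For $\Lambda_N$ take $h_m(k)=2(k\ln(k/\mu_m)-k+\mu_m)$, and define

$$B_\Lambda=1+\ln\frac{\min(1,np_{\max})}{\min(1,np_{\min})},\qquad H_\Lambda=\frac{\sigma_\Lambda}{B_\Lambda},\qquad I_\Lambda(x)=\sup_{t,w\in\mathbb R}\{tx\sigma_\Lambda-K(t,w)\}.$$

**Theorem 2.3.** There are absolute constants $c,C$ such that, in every model with $H_\Lambda\ge C$ and for $0\le x\le cH_\Lambda$,

$$P\{\pm(\Lambda_N-A_\Lambda)>x\sigma_\Lambda\}=(1-\Phi(x))\exp\Big\{\frac{x^2}2-I_\Lambda(\pm x)+O\Big(\frac{1+x}{H_\Lambda}\Big)\Big\}.$$

Moreover $I_\Lambda(\pm x)=x^2/2\mp\kappa_\Lambda x^3/(6\sigma_\Lambda^3)+O(x^4/H_\Lambda^2)$. The implied constants are absolute.

**Corollary 2.3.** Let $N\to\infty$, $\mu\to\infty$ and $x_N\ge1$. For either sign, $P\{\pm(\Lambda_N-N)>x\sqrt{2N}\}\sim1-\Phi(x)$ uniformly on $[0,x_N]$ if and only if $x_N^3+x_NS=o(\sqrt N)$.

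**Remarks 2.2.** The proof of Lemma 3.2 shows that $\sigma_\Lambda^2\ge c\sum\min(1,\mu_m^2)$. Hence $H_\Lambda\ge c\sqrt N\min(1,\lambda_n)$ if either $np_{\min}$ or $p_{\min}/p_{\max}$ is bounded away from zero. Corollary 2.3 shows that the centering at $N$ in Theorem 2.2 of Mirakhmedov (2016) requires a further condition. For equiprobable cells this is $x_NN^{3/2}=o(n)$.

## 3. Proofs

Let $\varphi(y)=y\ln y-y+1$. We take $h_m(k)=\mu_m\psi(k/\mu_m)$ in two cases:

(L) $\psi=2\varphi$ and $B=B_\Lambda$, so that $R=\Lambda_N$;

(P) $\psi(y)=\min(y,B)^2-2y+1$ with some $B\ge2\nabla$, so that $R$ is a truncation of $\chi_N^2$.

In both cases, for $y\ge0$ and $\xi$ Poisson with mean $\nu$,

$$|\psi(y)|\le\min\big(2(y-1)^2,\,CB\varphi(y)\big),\qquad Ee^{\nu\varphi(\xi/\nu)/2}\le C.\tag{3.1}$$

The second bound follows from Chernoff's inequality $P\{\nu\varphi(\xi/\nu)>t\}\le2e^{-t}$.

**Main Lemma.** The following holds with absolute constants. If $\sigma_R\ge CB$, then $Ee^{zR}\ne0$ for complex $|z|\le c/B$, and

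$$\ln Ee^{z(R-A_R)}=\mathcal K(z)+O(B|z|).\tag{3.2}$$

Here $\mathcal K(z)=K(z,w(z))$, where $w(z)$ is an analytic root of $K_w(z,w)=0$ that is real for real $z$. Further, $|\kappa_R|\le CB\sigma_R^2$ and

$$\mathcal K(z)=\tfrac12\sigma_R^2z^2+\tfrac16\kappa_Rz^3+O(\sigma_R^2B^2|z|^4).\tag{3.3}$$

If $\mu\ge C$, then also

$$\mathcal K(z)=-\tfrac N2\ln(1-2z)-A_Rz+O(S).\tag{3.4}$$

**Proof.** Two lemmas on a single cell are needed.

**Lemma 3.1.** Let $\xi$ be Poisson with mean $\nu$, and let $F(z,v)=E\exp\{z\nu\psi(\xi/\nu)+v(\xi-\nu)\}$. If $\nu$ is large and $\epsilon=\max(B|z|,|v|)$ is small, then $F\neq0$ and

$$\ln F(z,v)=-\tfrac12\ln(1-2z)+O(\nu|v|^2+1/\nu).\tag{3.5}$$

Given $\theta_0\in(0,1/2]$, we also have $|F(z,v+i\theta)|\le e^{-c\nu}$ for $\theta_0\le|\theta|\le\pi$. In this second statement, $c$ and the bounds required of $\nu$ and $\epsilon$ depend on $\theta_0$.

**Proof.** Let $|\theta|\le\pi$, and let $s_\pm$ be half-integers nearest to $\nu(1\pm1/4)$. By (3.1), the values of $\xi$ outside $(s_-,s_+)$ contribute $O(e^{-c\nu})$ to $F(z,v+i\theta)$.

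Continue $\psi$ analytically to the disc $|y-1|\le1/2$, and replace $k!$ by $\Gamma(k+1)$. The remaining terms are then values $f(k)$ of an analytic function. By Stirling's formula,

$$f(\nu y)=\frac{e^{\nu\omega(y)+i\theta\nu(y-1)}}{\sqrt{2\pi\nu y}}\big(1+O(1/\nu)\big),\qquad\omega(y)=-\varphi(y)+z\psi(y)+v(y-1).$$

Since $|\varphi''|\le2$ in the disc, for $y=y_1+iy_2$ we have

$$|f(\nu y)|\le C\exp\{-\nu(\varphi(y_1)+\theta y_2-y_2^2-C\epsilon)\}.\tag{3.6}$$

Apply Assertion 2 with height $\nu/4$. On its two contours the kernels are $O(e^{-2\pi\nu|y_2|})$, and either $\varphi(y_1)\ge c$ or $|y_2|=1/4$. Hence

$$F(z,v+i\theta)=\int_{s_-}^{s_+}f(s)\,ds+O(e^{-c\nu}).$$

If $|\theta|\ge\theta_0$, move the path to $y_2=\frac12\theta_0\operatorname{sgn}\theta$, keeping its endpoints. Then (3.6) gives the second statement.

Now let $\theta=0$. In the disc, $\operatorname{Re}\omega''\le-1/2$, and $\omega'$ has one zero $y_0$ by Rouché's theorem. Since $\omega(1)=0$ and $\omega'(1)=v$, we have $y_0=1+O(|v|)$ and $\omega(y_0)=O(|v|^2)$. Move the path to the horizontal line through $y_0$; the vertical pieces contribute $O(e^{-c\nu})$. The derivatives of $\omega$ are uniformly bounded, so Laplace's method gives

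$$F(z,v)=(-y_0\omega''(y_0))^{-1/2}e^{\nu\omega(y_0)}\big(1+O(1/\nu)\big).$$

Finally, $-y_0\omega''(y_0)=1-2z+O(|v|)$ and $|v|\le\nu|v|^2+1/\nu$. ∎

**Lemma 3.2.** We have $Eg_m^2\le CB^2\mu_m$. If $\epsilon=\max(B|z|,|w|)$ is small, then $M_m(z,w)\ne0$ and

$$|\ln M_m(z,w)|\le CE|Y|^2,\qquad Y=zg_m+w(\xi_m-\mu_m).$$

Given $\theta_0\in(0,1/2]$, there is $c'>0$ such that $|M_m(z,w+i\theta)|\le e^{-c'\mu_m}$ whenever $\epsilon\le c'$ and $\theta_0\le|\theta|\le\pi$.

**Proof.** Call a cell small if $\mu_m\le\nu_0$, and large otherwise. The constant $\nu_0$ is large and absolute, except that for the last statement it depends on $\theta_0$. We choose $\epsilon$ after $\nu_0$.

The Poisson covariance identity gives $\gamma=\sum p_mE[h_m(\xi_m+1)-h_m(\xi_m)]$. In case (P) all increments of $h_m$ are $O(B)$. In case (L) the increment at $k$ is $2\ln((k+1)/\mu_m)+O(1)$. Its mean is $2\ln^+(1/\mu_m)+O(1)$, by Jensen's inequality and $E(\xi_m+1)^{-1}\le\min(1,1/\mu_m)$. So in both cases $h_m(1)-h_m(0)-\gamma=O(B)$ for small cells, and $\gamma=O(B)$ if a large cell exists.

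*Small cells.* Write $Y=f(\xi_m)-Ef(\xi_m)$ with $f(0)=0$, and put $b_1=f(1)$, $b_2=f(2)-2f(1)$. The difference $f(k)-b_1k$ equals $2zk\ln k$ in case (L) and $z(\min(k,B\mu_m)^2-k)/\mu_m$ in case (P). Thus

$$|f(k)|\le|b_1|k+|b_2|\binom k2,\qquad |f(k)|\le C\epsilon k\ln(k+2).$$

Summing against the Poisson weights $\pi_k$ gives $E|Y|e^{|Y|}\le C\epsilon\mu_m$ and

$$E|Y|^2e^{|Y|}\le C(\mu_m|b_1|^2+\mu_m^2|b_2|^2)\le C\epsilon^2\mu_m.$$

In $E|Y|^2=\sum_{j<k}\pi_j\pi_k|f(j)-f(k)|^2$, the terms $(0,1)$ and $(0,2)$ show that $E|Y|^2\ge c(\mu_m|b_1|^2+\mu_m^2|b_2|^2)$. All the claims now follow from

$$|M_m(z,w)-1|\le E|Y|^2e^{|Y|},\qquad |M_m(z,w+i\theta)|\le e^{-\mu_m(1-\cos\theta)}+E|Y|e^{|Y|}.$$

*Large cells.* Here $M_m(z,w)=e^{-zEh_m(\xi_m)}F(z,v)$ with $v=w-\gamma z=O(\epsilon)$. So Lemma 3.1 gives the nonvanishing and the last statement.

By the central limit theorem and (3.1), the covariance matrix of $(h_m(\xi_m),\xi_m/\sqrt{\mu_m})$ tends to $\operatorname{diag}(2,1)$ as $\mu_m\to\infty$, uniformly in $B$. Hence $E|Y|^2\asymp|z|^2+\mu_m|v|^2$, which gives the bound on $Eg_m^2$.

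If $\mu_m|v|^2$ is below a small constant, (3.1) gives $Ee^{2|Y|}\le C$ and $E|Y|^4\le C(E|Y|^2)^2$. Then $|M_m-1|\le CE|Y|^2\le1/2$. Otherwise (3.5) gives $|\ln M_m|\le C\mu_m|v|^2$. ∎

We return to the Main Lemma. Since $\sum Eg_m(\xi_m-\mu_m)=0$, Lemma 3.2 shows that $K$ is analytic for $B|z|,|w|\le c$, with

$$|K(z,w)|\le C(\sigma_R^2|z|^2+n|w|^2),\qquad\sigma_R^2\le CB^2n.\tag{3.7}$$

In particular $n$ is large and $K=O(n)$. As $K(0,w)=n(e^w-1-w)$, Cauchy's inequalities give, in a smaller polydisc,

$$K_w/n=e^w-1+O(B|z|),\qquad K_{ww}/n=e^w+O(B|z|).$$

Fix a small disc about $w=0$, and then take $B|z|$ small. In that disc $|K_{ww}/n-1|\le1/2$, and by Rouché's theorem $K_w$ has a single zero $w(z)=O(B|z|)$. This zero is analytic in $z$ and real for real $z$. Taylor's formula gives, for $w_1$ in the disc,

$$|\mathcal K(z)-K(z,w_1)|\le4|K_w(z,w_1)|^2/n.\tag{3.8}$$

Take $w_1=0$. Cauchy's inequality on $|w|=\sigma_R|z|/\sqrt n$ gives $K_w(z,0)=O(\sigma_R\sqrt n\,|z|)$, so $|\mathcal K(z)|\le C\sigma_R^2|z|^2$. Also $K_w(z,0)$ vanishes to second order at $z=0$, so $\mathcal K(z)$ and $K(z,0)$ have the same cubic Taylor polynomial. This proves (3.3) and the bound on $\kappa_R$.

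If $\mu\ge C$, summing (3.5) gives

$$K(z,w)=-\tfrac N2\ln(1-2z)-A_Rz+O(n|w-\gamma z|^2+S).$$

Cauchy's inequality on $|w-\gamma z|=\sqrt{S/n}\le1/\mu$ yields $K_w(z,\gamma z)=O(\sqrt{nS})$. Now (3.8) gives (3.4).

Given $\sum\xi_m=n$, the vector $(\xi_m)$ has the law of $(\eta_m)$. Fourier inversion therefore gives

$$\frac{e^{-n}n^n}{n!}\,Ee^{z(R-A_R)}=\frac1{2\pi}\int_{-\pi}^{\pi}\prod_mM_m(z,w(z)+i\theta)\,d\theta.$$

For $|\theta|\le\theta_0$ the integrand is $\exp\{\mathcal K(z)-\frac12n\theta^2(1+O(\theta_0+B|z|))\}$. Elsewhere its modulus is at most $e^{-c'n}$, whereas $|\mathcal K(z)|\le CnB^2|z|^2$. Choose $\theta_0$ small, then $B|z|$ small, then $n$ large. The analytic function $e^{-\mathcal K(z)}Ee^{z(R-A_R)}$ then lies within $1/2$ of 1, and it equals 1 at $z=0$. Schwarz's lemma, applied to its logarithm, proves (3.2). ∎

We turn to $\chi_N^2$ and assume $\Delta\to\infty$. Since $|a_m|\le1/\mu$,

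$$2N\le\sigma^2\le3N\nabla,\qquad|\beta|\le C/\Delta.\tag{3.9}$$

We have $\ln Ee^{zZ}=\sum_{j\ge2}(\beta/2)^{j-2}z^j/j$. So Assertion 1 gives, for $0\le x=o(\Delta)$,

$$P\{\pm Z>x\}\sim(1-\Phi(x))\exp\Big\{-\sum_{j\ge3}(\mp\beta/2)^{j-2}x^j/j\Big\}.\tag{3.10}$$

Fix $\varepsilon\in(0,1/2]$; constants may now depend on it. In case (P) take $B=C_\varepsilon(1+\rho)$ with $C_\varepsilon$ large. Put $H=\sigma/B$, which tends to infinity, and

$$\zeta=\frac{R-N}{\sigma},\qquad R=\sum_m\frac{\min(\eta_m,B\mu_m)^2}{\mu_m}-n.$$

Call cell $m$ *overfull* if $\eta_m>B\mu_m$. The *pattern* $\mathcal O$ is the set of pairs $(m,\eta_m)$ for the overfull cells. Thus $R\le\chi_N^2$, with equality if $\mathcal O=\emptyset$. For a possible pattern $J$, and for $s\geq0$, set

$$W(J)=\sum_{(m,k)\in J}k\ln\frac k{\mu_m},\qquad s(J)=\sum_{(m,k)\in J}\frac{k^2}{\sigma\mu_m},\qquad G_x(s)=\frac{x^2-(x-s)_+^2}{2}.$$

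**Lemma 3.3.** (i) For real $t=o(H)$, both $\ln Ee^{t\zeta}$ and $\ln Ee^{tZ}$ equal $(1+o(1))t^2/2+o(1)$.

(ii) For $0\le x=o(H)$, both $P\{\pm\zeta>x\}$ and $P\{\pm\zeta>x,\ \mathcal O=\emptyset\}$ equal $P\{\pm Z>x\}e^{O(r(x))}$. Uniformly in $s\ge0$,

$$P\{\pm\zeta>x-s\}\le C(1+x)\,e^{(1+o(1))G_x(s)}P\{\pm\zeta>x\}.\tag{3.11}$$

(iii) For every $x$ and every family $\mathcal F$ of nonempty patterns,

$$P\{\chi_N^2>N+x\sigma,\ \mathcal O\in\mathcal F\}\le\sigma^{-2}\sup_{J\in\mathcal F}e^{-(1-\varepsilon)W(J)}P\{\zeta>x-s(J)\}.\tag{3.12}$$

**Proof.** We have $B\ge e\nabla$, $B\mu\ge C_\varepsilon\ln\Delta$, $(e\nabla)^{\ln\Delta}\ge\sigma$ and $N\le\sigma^2$. Hence, if $C_\varepsilon$ is large,

$$\frac{\mu_m^k}{k!}\le\Big(\frac k{\mu_m}\Big)^{-(1-\varepsilon)k}B^{-\varepsilon k/2}\quad(k>B\mu_m),\qquad\sum_m\sum_{k>B\mu_m}B^{-\varepsilon k/4}\le\sigma^{-50}.\tag{3.13}$$

Without truncation, $g_m$ would be $((\xi_m-\mu_m)^2-\xi_m)/\mu_m+a_m(\xi_m-\mu_m)$. The second and third moments of this variable are

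$$2+\mu_ma_m^2\qquad\text{and}\qquad 8+4/\mu_m+12a_m+6\mu_ma_m^2+\mu_ma_m^3,$$

and they sum to $\sigma^2$ and $\kappa$.

The untruncated sum $\sum(\xi_m-\mu_m)^2/\mu_m$ has $L^3$ norm $O(N\nabla)=O(\sigma^3)$. By (3.13), truncation changes it by $O(\sigma^{-10})$ in $L^3$. Passing to $\sum g_m$ subtracts the projections on $1$ and on $(\sum\xi_m-n)/\sqrt n$, which is a uniformly bounded operation in $L^3$. Therefore $A_R-N$, $\sigma_R^2-\sigma^2$ and $\kappa_R-\kappa$ are all $O(\sigma^{-4})$.

By the Main Lemma, $\pm\zeta$ satisfy the hypothesis of Assertion 1 with radius $cH$, and so do $\pm Z$. This gives (i). We claim that for $|z|\le cH$

$$\ln Ee^{z\zeta}-\ln Ee^{zZ}=O\big(|z|/H+(\mu^{-1}+\rho^2)|z|^4/\sigma^2\big).\tag{3.14}$$

For $\rho\ge1$ this follows from (3.2) and (3.3). If $\rho<1$, then $\mu$ is large, $B$ is bounded, $\sigma^2=2N(1+O(1/\mu))$ and $\kappa=8N(1+O(1/\mu))$. Using (3.4), the coefficients of $z^j$, $j\ge4$, in $\mathcal K(z)$ and in $\ln Ee^{\sigma zZ}$ both equal $N2^{j-1}/j+O(C^jN/\mu)$. So (3.14) holds in this case too.

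By (3.14), the Legendre transforms in Assertion 1 for $\pm\zeta$ and $\pm Z$ differ by $O(r(x))$. This gives the formula for $P\{\pm\zeta>x\}$. Since $I'(x)=x+O((1+x^2)/H)$, we have $I(x)-I((x-s)_+)=(1+o(1))G_x(s)+o(1)$, which gives (3.11).

Moving one observation changes $R$ by at most $2B$. A union bound over the sets of $k$ observations therefore yields

$$P\{\pm\zeta>x,\ \eta_m\ge k\}\le\frac{\mu_m^k}{k!}P\{\pm\zeta>x-2k/H\}.$$

Here $G_x(2k/H)\le2kx/H=o(k)$. By (3.11) and (3.13), imposing $\mathcal O=\emptyset$ changes $P\{\pm\zeta>x\}$ by a factor $1+O(\sigma^{-2})$. This completes (ii).

For (iii), fix $J$ and specify which observations occupy its cells. The probabilities of these placements sum to at most $\prod_J\mu_m^k/k!$. The other observations are independent of the specified ones, and their truncated sum of squares must exceed $n+N+\sigma(x-s(J))$. Adding fresh observations can only increase that sum, so this has probability at most $P\{\zeta>x-s(J)\}$. Sum over $J$, using (3.13) and $\exp(\sigma^{-50})-1\le\sigma^{-2}$. ∎

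**Proof of Theorem 2.1.** The event in (2.4) lies between $\{\zeta<-x,\ \mathcal O=\emptyset\}$ and $\{\zeta<-x\}$. So (2.4) follows from Lemma 3.3(ii).

Let $x\le(1-\delta)x_*$ with $0<\delta<1$, and take $\varepsilon=\delta/2$. For $y=k/\mu_m>B$ and $s=k^2/(\sigma\mu_m)$ we show that eventually

$$G_x(s)\le(1-\delta)k\ln y.\tag{3.15}$$

The ratio $G_x(s)/\sqrt s$ is largest at $s=2x/3$, where it equals $(8x^3/27)^{1/2}$. Hence

$$\frac{G_x(s)}k\le\Big(\frac{8x^3}{27\sigma\mu}\Big)^{1/2}=\Big(\frac x{x_*}\Big)^{3/2}\frac L3.$$

This proves (3.15) when $\ln y\ge\sqrt{1-\delta}\,L/3$. For smaller $y$ use $G_x(s)/k\le xy/\sigma$. Along subsequences with $L$ bounded, this tends to zero because $x=o(\sigma)$. Along those with $L\to\infty$, it does so because $x/\sigma\le CL^{2/3}e^{-L/3}$. Thus (3.15) holds.

The function $G_x$ is concave and vanishes at 0, so it is subadditive. Hence $G_x(s(J))\le(1-\delta)W(J)$ for every $J$. By (3.11) and (3.12),

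$$P\{\zeta>x\}\le P\{\chi_N^2>N+x\sigma\}\le\big(1+C(1+x)\sigma^{-2}\big)P\{\zeta>x\},$$

and (2.5) follows. ∎

**Remark 3.1.** These arguments use only $\mu\le np_{\min}$. So Lemma 3.3 and Theorem 2.1 remain valid when $\mu$ is any lower bound for the expected counts. Since they hold along arbitrary sequences of models, they hold uniformly.

**Proof of Theorem 2.2.** By (3.9), $\sigma\le3N/\Delta$. Hence $L=O(\ln N)$, while $L\to\infty$ because $\mu=o(N)$. Since $\sigma\mu\ge\Delta\ge\ln^5N$,

$$r(x_*)\le CL^{8/3}\big(e^{-L/3}+\Delta^{-2/3}\ln^2\Delta\big)\to0.$$

In particular $x_*=o(H)$. Also $x_*^4/n\le3r(x_*)\to0$, since $n\ge N\mu\ge\sigma^2\mu/(3\nabla)$.

Passing to a subsequence, assume $x/x_*\to b\in[1,\infty]$. Put

$$k_0=\sqrt{x\sigma\mu},\qquad\ell=\ln\frac{k_0}\mu,\qquad V=k_0\ell,\qquad X=\frac Vx,\qquad u_{mk}=\frac{k^2}{x\sigma\mu_m}.$$

We call $u_{mk}$ the *share* of the pair $(m,k)$. We have $\ell=(\frac13+o(1))L+\frac12\ln(x/x_*)$, and substitution gives

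$$\frac{x^2}{2V}\to\alpha=\Big(\frac{27b^3}{32}\Big)^{1/2},\qquad c\ell\le X=O(x_*),\qquad X^2k_0=O(x_*^4),\qquad\frac{k_0}n=O\Big(\frac1\Delta\Big).\tag{3.16}$$

Moreover $B\mu+\ln N=o(k_0)$. If $b<\infty$ then $X\asymp x_*$, and if $b=\infty$ then $X=o(x_*)$. Uniformly over $p_m\le2p_{\min}$ and $k\ge0$,

$$1-x_{mk}/x=u_{mk}+o(1+u_{mk}).\tag{3.17}$$

Let $\Psi(u)=\sqrt u+\alpha(1-u)_+^2$, with $\infty\cdot0=0$. For finite $\alpha$ its critical points solve $4\alpha\sqrt u(1-u)=1$. It follows that its minimum $\Psi_*\le1$ is attained at a single positive point $u_*\in[2/3,1]$, and also at $0$ exactly when $b=1$. For $b<\infty$ we have $b(1-u_*)\le1/3$.

Fix a small $\delta>0$, with $\delta<1/(7b)$ if $b<\infty$, and set

$$\mathcal G=\{(m,k):p_m\le2p_{\min},\ |u_{mk}-u_*|\le\delta\}.$$

Let $\mathcal G_0=\mathcal G$ if $b<\infty$. If $b=\infty$, let $\mathcal G_0$ consist of the pairs in $\mathcal G$ with $x_{mk}\le40X$. In either case $x_{mk}\le\min(x_*/2,CX)$ on $\mathcal G_0$. Write $\mathcal E=\{\chi_N^2>N+x\sigma\}$, $P_{mk}=P\{\eta_m=k\}$ and $Q_{mk}=P\{\mathcal E\mid\eta_m=k\}$.

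*Step 1: conditioning on one cell.* Let $(m,k)\in\mathcal G$. Given $\eta_m=k$, the other cells form a multinomial model, whose parameters we mark with primes. With $q=(n-k)/(n-\mu_m)$,

$$\chi_N^2=\frac{(k-\mu_m)^2}{\mu_m(1-p_m)}+q\chi'^2,\qquad\mu_j'=q\mu_j,\qquad a_j'=\frac1q\Big(a_j+\frac{1-Np_m}{n-\mu_m}\Big).$$

So $\mathcal E$ becomes $\{\chi'^2>N-1+x'\sigma'\}$, where $x'=(\sigma x_{mk}/q+1)/\sigma'$. Using $\sum_j\mu_ja_j=0$ and $|\mu_ma_m|\le1$, we find

$$qD'=D+O(\nabla),\qquad q^2\sum_{j\ne m}\mu_j'a_j'^3=\sum_j\mu_ja_j^3+O(\nabla^2).$$

Thus $\sigma'=\sigma(1+O(\tau))$ and $\beta'=\beta+O(\tau/\Delta)$, where $\tau=k_0/n+\Delta^{-2}$. By (3.16), $\tau X^2\to0$.

Apply Theorem 2.1 with the lower bound $q\mu$, for which $x_*'\sim x_*$, and then apply (3.10). This gives

$$Q_{mk}\sim Q(x_{mk})\quad\text{uniformly on }\mathcal G_0.\tag{3.18}$$

For $x_{mk}\le0$, both sides equal $1-\Phi(x_{mk})+o(1)$ by asymptotic normality.

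Take $p_m=p_{\min}$ and the least $k\ge k_0/2$ with $x_{mk}\le(1-u_*)x$. This pair lies in $\mathcal G_0$, and $u_{mk}\to u_*$. Since $P_{mk}\ge(\mu/k)^ke^{-2\mu}$, both $P(\mathcal E)$ and the double sum in (2.6) are at least

$$e^{-(\Psi_*+o(1))V}.\tag{3.19}$$

*Step 2: the relevant patterns.* Every pair with $k>B\mu_m$ satisfies

$$k\ln(k/\mu_m)\ge(1-o(1))V\min\big(\sqrt{u_{mk}\mu_m/\mu},\ \ell u_{mk}\big).\tag{3.20}$$

Indeed, $k=k_0\sqrt{u_{mk}\mu_m/\mu}$, which gives the first bound if $k/\mu_m\ge e^\ell/\ell^2$. Otherwise $k=u_{mk}x\sigma\mu_m/k\ge u_{mk}k_0\ell^2$, which gives the second.

We also use the exponential Chebyshev inequality with Lemma 3.3(i). If $b<\infty$, it gives

$$P\{\zeta>x(1-u)\}\le e^{-(\alpha(1-u)_+^2-o(1))V}\quad\text{uniformly in }u\ge0.$$

If $b=\infty$, the choice $t=x_*$ gives $V^{-1}\ln P\{\zeta>x(1-u)\}\to-\infty$ for each $u<1$. The same bounds hold for $Z$.

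By (3.12) and (3.19), we may discard all nonempty patterns except those with

$$e^{-(1-\varepsilon)W(J)}P\{\zeta>x-s(J)\}\ge e^{-(\Psi_*+\varepsilon)V}.$$

For such $J$ we have $W(J)\le3V$. So the pairs for which the minimum in (3.20) is the second term have total share $O(1/\ell)$. Let $\sum'$ run over the other pairs, and let $U=\sum'u_{mk}$. Then

$$\sum{}'\sqrt{u_{mk}\mu_m/\mu}+\alpha(1-U)_+^2\le\Psi_*+4\varepsilon+o(1).$$

When $b=\infty$, the second term on the left is omitted and $U\ge1-o(1)$.

The sum on the left is at least $U/\sqrt{\max' u_{mk}}\ge\sqrt U$. Hence, for small $\varepsilon$, $U$ is close to a minimizer of $\Psi$. If $U$ is close to $u_*$, the largest share is close to $u_*$ too, and its cell has $\mu_m/\mu$ close to 1. So if $\varepsilon$ is small in terms of $\delta$ and $b$, either $J$ meets $\mathcal G$, or $b=1$ and $s(J)\le\delta x$.

In the latter case (3.20) gives $G_x(s(J))\le xs(J)\le3\sqrt\delta\,W(J)$. By (3.11) and (3.12), these patterns contribute $o(Q(x))$.

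If $b<\infty$, the empty pattern contributes $(1+o(1))Q(x)$ by Lemma 3.3(ii). If $b=\infty$, its contribution and $Q(x)$ are both negligible compared with (3.19).

All pairs in $\mathcal G$ are overfull. The probability that two of them occur is at most

$$\Big(\sum_{\mathcal G}\frac{\mu_m^k}{k!}\Big)^2\le\exp\big\{-2\big(\sqrt{2/3-\delta}-o(1)\big)V\big\},$$

which is again negligible. Bonferroni's inequality now gives

$$P(\mathcal E)\sim Q(x)+\sum_{\mathcal G}P_{mk}Q_{mk}.\tag{3.21}$$

*Step 3: the pairs in $\mathcal G\setminus\mathcal G_0$.* Here $b=\infty$ and $40X<x_{mk}\le2\delta x$. Chebyshev's inequality with $t=5X$ gives $Q(x_{mk})\le e^{-4Xx_{mk}}$. In the reduced model it gives

$$P\{\zeta'>x'-s\}\le\exp\{15X^2-5Xx'+5X\min(s,x')\}.$$

Inequality (3.20) holds in that model too, with the same $x$ and with $V'\sim V$. So for small $\delta$ its patterns satisfy

$$5X\min(s(J),x')\le5V\sum_J\min(u,3\delta)\le W(J)/2,$$

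where $u$ runs over the shares of $J$. By (3.12), $Q_{mk}\le2e^{15X^2-5Xx'}\le e^{-4Xx_{mk}}$.

Let $k_m$ be the least $k$ with $(m,k)\in\mathcal G$ and $x_{mk}\le0$. Within $\mathcal G$, increasing $k$ by one lowers $x_{mk}$ by at least $e^\ell/\sigma=\ell/X$, and divides $P_{mk}$ by at most $e^{2\ell}$. Hence $P_{mk}\le P_{mk_m}e^{2\ell+2Xx_{mk}}$ for $k<k_m$. Therefore

$$\sum_{k:\,(m,k)\in\mathcal G\setminus\mathcal G_0}P_{mk}e^{-4Xx_{mk}}\le2e^{2\ell-80X^2}P_{mk_m}=o\big(P_{mk_m}Q(x_{mk_m})\big),$$

uniformly in $m$. So these pairs are negligible in both (2.6) and (3.21).

*Step 4: the remaining terms of (2.6).* By (3.17), every term of the double sum has $u_{mk}\ge1/2-o(1)$, and $u_{mk}\ge1-o(1)$ if $b=\infty$. The terms with $u_{mk}>4$ total at most $e^{-(2-o(1))V}$. There are $O(Nk_0)=e^{o(V)}$ other terms. Each is at most $e^{-(\Psi(u_{mk})-o(1))V}$, with $\sqrt{u_{mk}}$ in place of $\Psi(u_{mk})$ if $b=\infty$.

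By (3.19), the terms outside $\mathcal G$ are therefore negligible. Together with (3.18), (3.21) and Step 3, this proves (2.6).

The same bounds show that the double sum equals $e^{-(\Psi_*+o(1))V}$. Both $V^{-1}\ln Q(x)$ and $V^{-1}\ln(1-\Phi(x))$ tend to $-\alpha$. Since $\alpha\ge\Psi_*$, with strict inequality for $b>1$, we obtain (2.7) and the last claim. ∎

**Proof of Corollary 2.1.** We have $x_*\ge(3\Delta/8)^{1/3}$ and $r(\Delta^{1/3})=O(\Delta^{-2/3}\ln^2\Delta)$. By Theorem 2.1 and (3.10), the ratio of the two sides of (2.8) is $\exp\{\pm\beta x^3/6+o(1)\}$ for $x\le\Delta^{1/3}/2$. This gives both general statements. If $\mu\ge1$, then $a_m\ge-1$, so $\kappa\ge8N$ and $\sigma^2\le3N$. For equiprobable cells, $\sigma^2=2N$ and $\kappa=8N+4N/\lambda_n$. In both cases $\beta\ge c/\Delta$. ∎

**Proof of Corollary 2.2.** Along a subsequence, either $\mu\ge cN$ or $\mu=o(N)$. In the first case $\beta\asymp N^{-1/2}$ and $x_*\ge c\sqrt N$, so Corollary 2.1 applies. In the second case, Theorem 2.2 shows that (2.8) fails at $x=bx_*$ for each $b>1$. For $\limsup x/x_*<1$, the logarithm of the ratio is $(1+o(1))\beta x^3/6+o(1)$ by (3.10). This gives sufficiency, and taking $x=x_N/2$ gives necessity. ∎

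**Proof of Theorem 2.3.** Apply the Main Lemma in case (L), and then Assertion 1 to $\pm(\Lambda_N-A_\Lambda)/\sigma_\Lambda$. By (3.2), replacing the logarithmic Laplace transform by $\mathcal K(\pm z/\sigma_\Lambda)$ changes its Legendre transform by $O((1+x)/H_\Lambda)$.

The function maximized in $I_\Lambda(\pm x)$ is concave. It has the critical point $(t,w(t))$, where $\mathcal K'(t)=\pm x\sigma_\Lambda$. So the new Legendre transform equals $I_\Lambda(\pm x)$, and its expansion follows from (3.3). ∎

**Proof of Corollary 2.3.** Here $B_\Lambda=1$, and (3.4) gives $\sigma_\Lambda^2=2N+O(S)$ and $\kappa_\Lambda=8N+O(S)$. The expansion

$$2\varphi(1+y)=y^2-y^3/3+y^4/6-y^5/10+O(y^6),\qquad y\ge-1,$$

gives $A_\Lambda-N\sim S/6$. Put $d=(A_\Lambda-N)/\sigma_\Lambda$, so that $d\sim S/(6\sqrt{2N})$.

The event in question is that of Theorem 2.3 at the level $x(1+O(d/\sqrt N))\mp d$. The relation at $x=0$ therefore forces $d\to0$. If $d\to0$ and $x=o(\sqrt N)$, the logarithm of the ratio of the probability to $1-\Phi(x)$ is

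$$\pm(1+o(1))\Big(xd+\frac{\sqrt2\,x^3}{3\sqrt N}\Big)+o(1).$$

Both terms in the bracket are nonnegative, and the corollary follows. ∎

**Appendix.** The first statement is a form of the theorem of Statulevičius (1966); see also Saulis and Statulevičius (1991, Lemma 2.3). We include the usual argument because $\zeta$ is not exactly standardized here.

**Assertion 1.** Let $T(z)=\ln Ee^{z\zeta}$ be analytic for $|z|\le H$, with $|T(z)-z^2/2|\le C_0(|z|+|z|^3)/H$. Let $H\ge C$ and $0\le x\le cH$. Then $I(x)=\sup_t(tx-T(t))$ is attained at $t=I'(x)=x+O((1+x^2)/H)$, and

$$P\{\zeta>x\}=(1-\Phi(x))\exp\{x^2/2-I(x)+O((1+x)/H)\}.$$

All constants depend only on $C_0$.

**Proof.** By Cauchy's inequalities, $T'(0)$, $T''(0)-1$ and $\sup_{|z|\le H/2}|T'''(z)|$ are $O(1/H)$. This locates the root $t$ of $T'(t)=x$ and gives $v^2:=T''(t)=1+O((1+x)/H)$.

Under the law tilted by $e^{t\zeta}$, the characteristic function of $\zeta-x$ is $\exp\{-v^2s^2/2+O(|s|^3/H)\}$ for $|s|\le cH$. By Esseen's inequality, its distribution function is within $O(1/H)$ of $\Phi(\cdot/v)$. For $t\ge0$ it follows that

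$$P\{\zeta>x\}=e^{-I(x)}\big[e^{v^2t^2/2}(1-\Phi(vt))+O(1/H)\big].$$

For $y\ge0$ the function $e^{y^2/2}(1-\Phi(y))$ has order $1/(1+y)$ and logarithmic derivative $O(1/(1+y))$, which gives the claim. If $t<0$, then $x=O(1/H)$, and Esseen's inequality without tilting suffices. ∎

**Assertion 2.** Let $s_-<s_+$ be half-integers, and let $f$ be analytic on the rectangle $s_-\le\operatorname{Re}s\le s_+$, $|\operatorname{Im}s|\le h$. Let $C_+$ and $C_-$ be the upper and lower halves of its boundary, both directed from $s_-$ to $s_+$. Then

$$\sum_{s_-<k<s_+}f(k)=\int_{s_-}^{s_+}f(s)\,ds+\int_{C_+}\frac{f(s)\,ds}{e^{-2\pi is}-1}+\int_{C_-}\frac{f(s)\,ds}{e^{2\pi is}-1}.$$

This is the residue theorem for $f(s)/(e^{2\pi is}-1)$.
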